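\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newenvironment{informaltheorem}[1]
{\par\medskip\noindent\textbf{Theorem~\ref{#1} (Informal). }\itshape}
{\par\medskip}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ErrJ}{\mathcal{E}_J}
\newcommand{\Rotate}{\mathsf{Rotate}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\title{Schedules without Linear Programs: A Short Proof for
Learning-Augmented Restricted Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Learning-Augmented Restricted Assignment}
\institute{}
\maketitle

\begin{abstract}
We revisit makespan minimization for \textsc{Restricted Assignment} with a
predicted, possibly infeasible, assignment of $n$ jobs to $m$ machines. Let
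$\Err$ be the least total size of jobs whose reassignment turns the prediction
into an optimal schedule. Xefteris (2026) showed that a schedule of makespan at
most $\OPT+\delta\Err$ can be found in time $(nm)^{\bigO(1/\delta)}$, while
keeping the guarantee of any approximation algorithm. That proof solves linear
programs and applies the rounding theorem of Lenstra, Shmoys and Tardos.

We give a short proof that uses no outside result. Each job visits its eligible
machines in cyclic order, and the most loaded machine always sends on the job
that has completed the fewest laps. The analysis of this rule is one
application of the pigeonhole principle and one double count.

We also derive the accompanying repair theorem, which reaches a given makespan
estimate in error-dependent time, from an exchange of two jobs in place of
dynamic programming.
\end{abstract}

\section{Introduction}

A \emph{learning-augmented algorithm} receives, together with its input, a
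prediction that may be wrong. Following Lykouris and
Vassilvitskii~\cite{lykouris}, one asks that it be near-optimal when the
prediction is right (\emph{consistency}), lose little when the error is small
(\emph{smoothness}), and keep a worst-case guarantee in all cases
(\emph{robustness}). These goals were first pursued for online problems, and
later for NP-hard offline problems, for instance by Antoniadis et
al.~\cite{antoniadis}.

This paper concerns \textsc{Restricted Assignment}, where every job has a size
and a set of eligible machines, and the largest machine load is to be
minimized. Without predictions, Lenstra, Shmoys and Tardos (LST)~\cite{LST90}
gave a $2$-approximation by rounding a linear program, and showed that every
ratio below $3/2$ is NP-hard to achieve.

Three recent papers improve on the factor $2$ with the help of side
information. Xefteris~\cite{xefteris} introduced the model that we study, in
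which the error of a predicted assignment is the load that must be moved to
make it optimal. Baba et al.~\cite{baba} used predicted assignments of big jobs
on unrelated machines, and Schieber et al.~\cite{schieber} considered advice
that is partial but correct. All three finish their schedules by solving a
linear program and rounding it in the manner of~\cite{LST90,ST93}.

\subsection{Contributions}

We give an elementary proof of the main theorem of
Xefteris~\cite[Theorems~2 and~3]{xefteris}. Below, $\hat\pi$ is the prediction
and $\Err$ is its error, as defined in Section~\ref{sec:prelim}.

\begin{informaltheorem}{thm:robust}
Let $\delta\in(0,1]$. From $\hat\pi$ and any $\alpha$-approximation algorithm,
a feasible schedule of makespan at most
$\min\{\OPT+\delta\Err,\ \alpha\cdot\OPT\}$ can be computed in time
$(nm)^{\bigO(1/\delta)}$.
\end{informaltheorem}

The proof in~\cite{xefteris} projects $\hat\pi$ to a feasible schedule, guesses
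the largest mispredicted jobs, and places the small jobs by solving and
rounding the assignment LP. Its difficulty lies in the last step, which is
cited. That step needs a polynomial-time algorithm for an optimal vertex of
the LP, the fact that the support of a vertex is a pseudoforest, and a matching
of the fractional jobs in this pseudoforest.

We keep the guess and replace everything else with one rule: \emph{on a most
loaded machine, take a job that has completed the fewest laps through its
eligible machines, and move it to the next one.} Lemma~\ref{lem:rotate}
analyzes this rule from first principles, and it is the only lemma that the
theorem needs. There is no fractional solution, flow, matching or projection,
and no search for a target makespan. The algorithm only adds and compares
processing times, so it is strongly polynomial for fixed $\delta$. It also
attains $\alpha=2$ without a second algorithm.

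We then shorten the proof of the other algorithmic result of that
paper~\cite[Corollary~1]{xefteris}.

\begin{informaltheorem}{thm:repair}
From $\hat\pi$ and a threshold $T\ge\OPT$, a feasible schedule of makespan at
most $T$ can be computed in time
$n\cdot m^{\bigO(\Err)}\cdot\Err^{\bigO(\Err)}$.
\end{informaltheorem}

The original proof enumerates sets of machines and runs a multi-dimensional
dynamic program on each. We observe that it is enough to move jobs from a small
set that can be marked in advance, after which exhaustive search meets the time
bound. The same observation gives the moved-job variants of~\cite{xefteris}
(Appendix~\ref{app:jobs}). We do not revisit the $\mathrm{W[1]}$-hardness
result of that paper.

\paragraph*{Origins of the ideas.}
Guessing the $\lceil1/\delta\rceil-1$ largest mispredicted jobs, and obtaining
robustness by taking the better of two schedules, both come
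from~\cite{xefteris}. The guarantee of Lemma~\ref{lem:rotate}, an additive loss
of one job, is classical~\cite{LST90}. Our contribution is its short proof. The
closest earlier work is that of Gairing et al.~\cite{gairing}, who obtained
this kind of guarantee without linear programming, by a preflow-push method for
unsplittable flows inside a binary search on the makespan. Our procedure keeps
one counter per job and needs neither a flow network nor a target value.
Choosing a counter value that no job holds is the analogue of the empty-level
argument for push--relabel algorithms~\cite{GT88}.

The eviction rule has precedents outside scheduling. For bins that hold one
item, it is the \emph{rattle-kicking} heuristic for cuckoo hashing, which
Kuszmaul~\cite{kuszmaul} proposed and evaluated experimentally. In stable
matching, Kir\'aly~\cite{kiraly} and Kavitha~\cite{kavitha} let rejected agents
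go through their lists again with a higher priority, and Dean et
al.~\cite{dean} gave a proposal algorithm for jobs with sizes that overloads
each machine by at most one job. Finally, marking a few representatives of each
type, as in Section~\ref{sec:repair}, is a standard device in
kernelization~\cite{cygan}.

\section{Preliminaries}\label{sec:prelim}

We use the notation of~\cite{xefteris}. An instance has $m$ machines and
$n\ge1$ jobs. Job $j\in[n]$ has a processing time, or size,
$p_j\in\mathbb{Z}_{\ge1}$ and a nonempty set $\Gamma(j)\subseteq[m]$ of
eligible machines. For a set $W$ of jobs, let $p(W)=\sum_{j\in W}p_j$. An
assignment of some or all of the jobs is \emph{feasible} if it puts each of
them on an eligible machine. The load of machine $i$ under a schedule
$\sigma:[n]\to[m]$ is $p(\sigma^{-1}(i))$, and the makespan $\Cmax(\sigma)$ is
the largest load. We write $\OPT$ for the least makespan of a feasible
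schedule. Running times count arithmetic operations.

\subsection{Prediction Model}

The prediction is an arbitrary mapping $\hat\pi:[n]\to[m]$.

\begin{definition}[Moved-load]
The jobs moved by a schedule $\sigma$ are those in
$M(\sigma,\hat\pi)=\{j:\sigma(j)\ne\hat\pi(j)\}$, and its moved-load is
$\move(\sigma,\hat\pi)=p(M(\sigma,\hat\pi))$.
\end{definition}

\begin{definition}[Prediction error]
For $T\ge\OPT$, let $\Err(T)$ be the least moved-load of a feasible schedule
with makespan at most $T$. The prediction error is $\Err=\Err(\OPT)$.
\end{definition}

Note that $\Err(T)\le\Err$. The algorithms are not given either value.

\section{Error-Dependent Approximation Guarantees}\label{sec:approx}

This section contains the whole proof of the main theorem. Number the jobs so
that $p_1\ge\dots\ge p_n$, and set $p_{n+1}=0$.

\subsection{Completing a Partial Schedule}

Suppose that the $k$ largest jobs have been assigned. We call them \emph{fixed}
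and the other jobs \emph{free}. Algorithm~\ref{alg:rotate} places the free
jobs. The counter $r_j$ of a free job is the number of laps it has completed
through $\Gamma(j)$. Fixed jobs start with counter $n$ and therefore never
move.

\begin{algorithm}[htbp]
\caption{$\Rotate(k,\varphi)$}\label{alg:rotate}
\begin{algorithmic}[1]
\Require $k\in\{0,\dots,n\}$ and a feasible assignment $\varphi:[k]\to[m]$
\State For every $j\le k$, set $\sigma(j)\gets\varphi(j)$ and $r_j\gets n$
\State For every $j>k$, set $\sigma(j)\gets\min\Gamma(j)$ and $r_j\gets0$
\Loop
  \State Select a most loaded machine $i$, and a job $j$ on $i$ with smallest $r_j$
  \If{$r_j=n$}
    \State \Return a schedule of least makespan among all those seen
  \ElsIf{$i<\max\Gamma(j)$}
    \State Move $j$ to the next machine of $\Gamma(j)$ in increasing order
  \Else
    \State Move $j$ to $\min\Gamma(j)$ and set $r_j\gets r_j+1$
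  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Completion]\label{lem:rotate}
$\Rotate(k,\varphi)$ returns a feasible schedule after at most $n^2m$ moves. If
$\varphi$ extends to an optimal schedule $\sigma^*$, then the makespan $C$ of
the output satisfies $C\le\OPT+p_{k+1}$.
\end{lemma}

\begin{proof}
Every job stays on eligible machines and makes at most $n$ laps of at most $m$
moves each. This gives the first claim.

At the end, one of the $n$ counters equals $n$. Hence some
$a\in\{0,\dots,n-1\}$ is not the final value of any counter. Call an iteration
\emph{high} if the selected job has counter at least $a$ when it is selected.
Let $S$ be the set of machines selected in high iterations. The last iteration
is high, so $S\neq\emptyset$. Let $W$ be the set of jobs that end on a machine
of $S$ with counter greater than $a$. It suffices to show that
\[
|S|\cdot(C-p_{k+1})\ \le\ p(W)\ \le\ |S|\cdot\OPT.
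\]

For the left inequality, fix $i\in S$ and consider the last high iteration that
selects $i$. When it begins, $i$ is most loaded, so its load is at least $C$,
and all jobs on $i$ have counter at least $a$. This iteration moves at most one
of them, of size at most $p_{k+1}$. The others stay on $i$ until the end,
because moving one of them would take a later high iteration that selects $i$.
Their final counters are at least $a$ and differ from $a$, so they belong to
$W$. Thus each $i\in S$ contributes at least $C-p_{k+1}$ to $p(W)$.

For the right inequality, we show that $\sigma^*(j)\in S$ for all $j\in W$. If
$j$ is fixed, then $\sigma^*(j)=\varphi(j)$ is its final machine, which lies in
$S$. If $j$ is free, then it completed a lap with counter $a$. During that lap
it was selected on each machine of $\Gamma(j)$, and so
$\sigma^*(j)\in\Gamma(j)\subseteq S$.
\qed
\end{proof}

\subsection{Smooth Approximation}

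It remains to assign a long prefix of the jobs as an optimal schedule does. The
prediction provides such an assignment after a few corrections.

\begin{theorem}[Smoothness]\label{thm:smooth}
For every $\delta\in(0,1]$, a feasible schedule $\sigma$ with
$\Cmax(\sigma)\le\min\{\OPT+\delta\Err,\ 2\cdot\OPT\}$ can be computed from
$\hat\pi$ in time $(nm)^{\bigO(1/\delta)}$.
\end{theorem}

\begin{proof}
Let $q=\lceil1/\delta\rceil$. Run $\Rotate(k,\varphi)$ for every
$k\in\{0,\dots,n\}$ and every feasible $\varphi:[k]\to[m]$ that differs from
$\hat\pi$ on fewer than $q$ jobs of $[k]$, and return the best output. There
are at most $(n+1)(nm+1)^{q-1}$ calls, and each takes time $\bigO(n^2m(n+m))$.

Let $\sigma^*$ be an optimal schedule with $\move(\sigma^*,\hat\pi)=\Err$. Take
the largest $k\in\{0,\dots,n\}$ such that $[k]$ contains fewer than $q$ jobs of
$M(\sigma^*,\hat\pi)$. The restriction of $\sigma^*$ to $[k]$ is among the
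assignments tried, so Lemma~\ref{lem:rotate} gives
$\Cmax(\sigma)\le\OPT+p_{k+1}$. If $k=n$, then $p_{k+1}=0$. Otherwise $[k+1]$
contains $q$ jobs of $M(\sigma^*,\hat\pi)$, each of size at least $p_{k+1}$,
and hence $p_{k+1}\le\Err/q\le\delta\Err$. In both cases, also
$p_{k+1}\le\OPT$.
\qed
\end{proof}

\subsection{Robust Approximation}

As in~\cite{xefteris}, any other worst-case guarantee can be added.

\begin{theorem}[Smoothness \& Robustness]\label{thm:robust}
Let $\mathcal{A}_\alpha$ be a polynomial-time $\alpha$-approximation algorithm
for \textsc{Restricted Assignment}. For every $\delta\in(0,1]$, a feasible
schedule $\sigma$ with
$\Cmax(\sigma)\le\min\{\OPT+\delta\Err,\ \alpha\cdot\OPT\}$ can be computed
from $\hat\pi$ in time $(nm)^{\bigO(1/\delta)}$.
\end{theorem}

\begin{proof}
Return the better of the schedule of Theorem~\ref{thm:smooth} and the output of
$\mathcal{A}_\alpha$.
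\qed
\end{proof}

\section{Error-Dependent Repair}\label{sec:repair}

We now receive a threshold $T\ge\OPT$ and must meet it. Trying all ways of
moving $K$ jobs would put $K$ in the exponent of $n$. We avoid this by moving
only jobs from a set whose size is bounded in terms of $m$ and $K$. This
section does not depend on Section~\ref{sec:approx}.

\subsection{Marked Jobs}

Let $I=\{j:\hat\pi(j)\notin\Gamma(j)\}$. Every feasible schedule moves all jobs
of $I$, so $|I|\le\Err(T)$. For distinct machines $i,i'$ and an integer
$s\ge1$, define the class
\[
J(i,i',s)=\{j\notin I:\ \hat\pi(j)=i,\ i'\in\Gamma(j),\ p_j=s\}.
\]
Given an integer budget $K\ge0$, \emph{mark} all jobs of $I$. In each class with
$s\le K$, also mark $K$ arbitrary jobs, or the whole class if it has fewer. Let
$X_K$ be the set of marked jobs, so that $|X_K|\le|I|+m^2K^2$.

\begin{lemma}[Exchange]\label{lem:exchange}
For every feasible schedule $\sigma$ with $\move(\sigma,\hat\pi)\le K$, there
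is a feasible schedule with the same machine loads that moves at most $K$ jobs,
all of them in $X_K$.
\end{lemma}

\begin{proof}
Sizes are positive integers, so $\sigma$ moves at most $K$ jobs, each of size
at most $K$. Suppose that it moves an unmarked job $j$ from $i=\hat\pi(j)$ to
$i'=\sigma(j)$. Then $j\in J(i,i',p_j)$, and this class contains $K$ marked
jobs other than $j$. At most $K-1$ of them are moved, so one of them, say $j'$,
is still on $i$.

Put $j$ on $i$ and $j'$ on $i'$. By the definition of the class, the new
schedule is feasible and has the same machine loads and the same moved-load. It
moves one unmarked job fewer. Repeat until no unmarked job is moved.
\qed
\end{proof}

\subsection{Global Repair}

For $K=|I|,|I|+1,\dots$, the repair procedure tries every mapping that differs
from $\hat\pi$ on at most $K$ jobs, all of them in $X_K$. It returns the first
one that is feasible and has makespan at most $T$.

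\begin{theorem}[Repair at makespan $T$]\label{thm:repair}
For every $T\ge\OPT$, the procedure returns a feasible schedule of makespan at
most $T$, and it stops at a budget $K\le\Err(T)\le\Err$. If $\Err(T)=0$, it
returns $\hat\pi$ after one test. Otherwise its running time is
$n\cdot m^{\bigO(\Err)}\cdot\Err^{\bigO(\Err)}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:exchange} to a schedule attaining $\Err(T)$. It shows that
the search succeeds at the latest for $K=\Err(T)$.

The budget $K=0$ tests only $\hat\pi$. For $K\ge\max\{1,|I|\}$, marking takes
time $\bigO(nm+m^2K)$. At most $(1+m|X_K|)^K\le(3m^3K^2)^K$ mappings are then
tested, each in time $\bigO(n+m)$. If $\Err(T)\ge1$, then $m\ge2$, and summing
over $K\le\Err$ gives the bound.
\qed
\end{proof}

\section{Applications}\label{sec:applications}

For \textsc{Restricted Assignment}, the ratio $\min\{1+\delta\Err/\OPT,\,2\}$
is obtained in~\cite{xefteris} by using the LST method twice, once for
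smoothness and once for robustness. Here it follows from
Theorem~\ref{thm:smooth} alone.

For every fixed $\zeta>0$, Jansen and Rohwedder~\cite{JR17} compute in
polynomial time a value $T$ with $\OPT\le T\le(11/6+\zeta)\OPT$. As observed
in~\cite{xefteris}, such an estimate can serve as the threshold for repair.
Theorem~\ref{thm:repair} turns it into a schedule of makespan at most
$(11/6+\zeta)\OPT$ in additional time
$n\cdot m^{\bigO(\Err)}\cdot\Err^{\bigO(\Err)}$.

\appendix

\section{Repair under the Moved-Job Error}\label{app:jobs}

Let $\ErrJ$ be the least number of jobs moved by an optimal schedule. In
Appendix~A of~\cite{xefteris}, repair under this error measure uses two further
dynamic programs and a min-cost flow. The exchange of
Lemma~\ref{lem:exchange} replaces all three.

\begin{corollary}[Repair under moved jobs]
Let $T\ge\OPT$, $\varepsilon\in(0,1)$ and $\ErrJ\ge1$. A feasible schedule of
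makespan at most $(1+\varepsilon)T$ can be computed in time
$n\cdot(m\ErrJ/\varepsilon)^{\bigO(\ErrJ)}$. If there are only two distinct
sizes, then makespan at most $T$ can be reached in time
$n\cdot(m\ErrJ)^{\bigO(\ErrJ)}$.
\end{corollary}

\begin{proof}
Run the procedure of Section~\ref{sec:repair} starting from
$K=\max\{1,|I|\}\le\ErrJ$, with the following changes. In the definition of
$J(i,i',s)$, replace $p_j=s$ by $\lceil Kp_j/(\varepsilon T)\rceil=s$. Mark $K$
jobs in every class, or the whole class if it has fewer. Accept a feasible
mapping if its makespan is at most $(1+\varepsilon)T$.

For $K=\ErrJ$, apply the exchanges from the proof of Lemma~\ref{lem:exchange}
to an optimal schedule that moves $K$ jobs. Each exchange preserves feasibility
and the number of moved jobs, and changes each load by less than
$\varepsilon T/K$. After at most $K$ exchanges, only marked jobs are moved and
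the makespan is at most $(1+\varepsilon)T$. Hence the search stops at some
$K\le\ErrJ$. Since $p_j\le T$ for all $j$, only classes with
$s\le\lceil K/\varepsilon\rceil$ can be nonempty. Thus
$|X_K|\le K+m^2K\lceil K/\varepsilon\rceil$, and the running time follows as in
Theorem~\ref{thm:repair}.

With two distinct sizes, keep the original classes, mark $K$ jobs in every
class as above, and accept only makespan at most $T$. The exchanges then
preserve all loads, and $|X_K|\le K+2m^2K$.
\qed
\end{proof}

\end{document}
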